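# Regret-Optimal Distributed Online Convex Optimization With the Fewest Messages on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many messages $n$ learners with heterogeneous stochastic data must exchange to attain the optimal regret over $T$ time steps in high dimension. The answer holds separately for every connected network. We assign each learner a remoteness $\beta_i$, computed from the sizes of its neighborhoods. Up to polylogarithmic factors, the communication complexity is $\|\beta\|_1(T/n)^{1/4}$ for smooth losses and $\|\beta\|_{2/3}(T/n)^{1/2}$ for Lipschitz losses. We obtain the corresponding formula for every degree of Hölder smoothness and for larger regret targets. The lower bounds are information-theoretic: they allow adaptive schedules, unlimited local computation, and messages of any polynomial length. The matching algorithm sends only models and sums of gradients, on a random schedule drawn in advance. The known dimension-free bound $\tilde{\mathcal O}(n^{5/4}T^{1/4})$ turns out to be optimal on cycles, but too large by a factor of about $\sqrt n$ on grids. For long horizons in dimension $d$, we also show that $\tilde\Omega(nd^{1/3})$ messages are necessary on every network.**

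***Index Terms*—Communication complexity, distributed online learning, convex optimization, network topology.**

## I. Introduction

In distributed online convex optimization (DOCO), learners on a network serve separate data streams, and each must perform well on all the streams together. When the learners are robots or sensors, every transmission costs energy. One would therefore like to know the smallest number of messages that is compatible with optimal regret.

Liu et al. [1] studied this question. In the stochastic setting they proved that static schedules need $\Omega(n\ln\ln T)$ messages on a claw-shaped network. They nearly matched this bound in fixed dimension $d$, using $\tilde{\mathcal O}(nd)$ messages. For large models they gave a dimension-free algorithm, DB2O$_a$, which uses $\tilde{\mathcal O}(n^{5/4}T^{1/4})$ messages for smooth losses.

This leaves two questions. Is the polynomial growth in $T$ unavoidable for large models, whatever the learners compute and send? And what is the cost on the network at hand? The stochastic bounds in [1] are the same for a cycle, a grid, and a clique.

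We answer both. Let $\mathcal N(i,r)$ be the set of learners within $r$ hops of learner $i$. The *remoteness* of $i$ is

$$\beta_i=\sum_{r\ge0:\ |\mathcal N(i,r)|\le n/2}|\mathcal N(i,r)|^{-1/2}.$$

Let $\nu\in[1,2]$ be the degree of smoothness, where $\nu=1$ means Lipschitz and $\nu=2$ means smooth. For long horizons and high dimension, the number of messages necessary and sufficient for regret $\mathcal O(R)$ is

$$\tilde\Theta\Big(\|\beta\|_q\,(T/R)^{1/\nu}\Big),\qquad q=\frac{2\nu}{\nu+2}. \tag{1}$$

Here $R$ ranges from the minimax value $\sqrt{nT}$ to a small constant times $T$. Table I gives the case $R=\sqrt{nT}$.

**TABLE I.** Messages needed for optimal regret in stochastic DOCO over long horizons. Tildes hide polylogarithmic factors.

| | Smooth losses | Lipschitz losses |
|---|---|---|
| Lower bound of [1], one network | $\Omega(n\ln\ln T)$ | $\Omega(n\ln\ln T)$ |
| Dimension-free algorithm of [1] | $\tilde{\mathcal O}(n^{5/4}T^{1/4})$ | not covered |
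| Every network, high dimension (Cor. 1) | $\tilde\Theta(\lVert\beta\rVert_1(T/n)^{1/4})$ | $\tilde\Theta(\lVert\beta\rVert_{2/3}(T/n)^{1/2})$ |
| Every network, dimension $d$ (Thm. 2) | $\tilde\Omega(nd^{1/3})$ | $\tilde\Omega(nd^{1/3})$ |

Formula (1) comes from a square-root law. With smooth losses, a group of $m$ learners must talk to the rest of the network about $\sqrt m$ times as often as a single learner. We prove this by encoding pointer chasing in convex losses, and then add up the requirement over many cuts. Our algorithm meets the requirement at all scales at once. It keeps gradient corrections on logarithmically many time scales. Each scale is refreshed twice as often as the previous one, from a sample about a quarter of the size.

## II. Related Work

Much of the DOCO literature has all learners communicate in every round or block of rounds. Examples include the mini-batch method of Dekel et al. [2] and recent adversarial algorithms with optimal dependence on the spectral gap [3] and on compression [4]. Liu et al. [1] count individual messages. We use their cost measure and their idea of serving clients with the output of a batch solver.

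For batch optimization, Arjevani and Shamir [5] and Scaman et al. [6] bound the number of rounds when local computation is restricted. On a star, accelerated variance reduction saves a factor of $\sqrt n$ in messages [7], [8]. Woodworth and Srebro [9] show that this is optimal for gradient and proximal oracles. Token and asynchronous gossip methods [10], [11] count messages on general graphs, with guarantees in spectral terms. Information-theoretic bounds on bits in the coordinator model appear in [12], [13], and round lower bounds for low-dimensional linear programming appear in [14]. We know of no published matching bounds on the message complexity of stochastic DOCO for each individual network.

Our proofs build on several known ideas. The lower bounds use chains of constraints as in [5], [9], pointer chasing [15], and sums over network cuts as in [16]. Hiding the links of a chain at random locations follows Carmon et al. [17], who work with oracles. The algorithm combines the momentum of Katyusha [7], nested gradient estimators [18], and the multiple proximal centers of gradient sliding [19], [20]. It routes along nearest-neighbor trees with random ranks [21], and the resulting cost resembles that of concave-cost aggregation [22].

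## III. Problem Formulation

*Stochastic DOCO:* There are $n\ge2$ learners and a known compact convex region $\mathcal C$ in the unit ball of $\mathbb R^d$. At time $t\in[T]$, learner $i$ uses a model $x_t^i\in\mathcal C$. It then receives an independent sample $\xi_t^i\sim\mathbb P_i$ and learns the function $f(\cdot;\xi_t^i)$. The distributions $\mathbb P_i$ may be unrelated.

*Communication Pattern:* The learners form a known connected undirected graph. In each time slot a learner may send messages to its neighbors, and they arrive by the next slot. A message crosses one edge and has at most $B$ bits. Learners share random coins and have unlimited computing power. The lower bounds allow the timing and contents of messages to depend on the data. Some bound on $B$ is needed, since otherwise one message could carry a whole data set.

*Performance Metrics:* Let $\bar f(x)=\sum_i\mathbb E_{\xi\sim\mathbb P_i}f(x;\xi)$. The regret of learner $i$ is

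$$\bar{\mathcal R}_i(T)=\mathbb E\sum_{t=1}^T\Big[\bar f(x_t^i)-\min_{x\in\mathcal C}\bar f(x)\Big].$$

Its minimax order over long horizons is $\sqrt{nT}$ [1], [2]. The communication cost is the expected total number of messages.

*Definition 1 ($\nu$-smoothness):* Let $\nu\in[1,2]$. A function $f:\mathbb R^d\to\mathbb R$ is $\nu$-smooth if it is convex and 1-Lipschitz, and

$$f(x)\le f(y)+\langle g,x-y\rangle+2\|x-y\|^\nu\quad\text{for all }x,y\text{ and }g\in\partial f(y).$$

We assume that every $f(\cdot;\xi)$ is $\nu$-smooth. For $\nu=1$ this includes all convex 1-Lipschitz functions. Throughout, $q=2\nu/(\nu+2)$, so that $1/q=1/2+1/\nu$.

*Definition 2 (Remoteness):* Let $\rho_i$ be the least $r$ with $|\mathcal N(i,r)|>n/2$. Set

$$\beta_i=\sum_{r=0}^{\rho_i-1}|\mathcal N(i,r)|^{-1/2},\qquad \|\beta\|_q=\Big(\sum_i\beta_i^q\Big)^{1/q}.$$

Since $|\mathcal N(i,r)|\ge r+1$ in this range, $1\le\beta_i\le2\sqrt n$. In particular, $\|\beta\|_q\ge n$. The letters $c$ and $C$ denote positive absolute constants.

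## IV. Communication Complexity Lower Bounds

In our hard instances each $\mathbb P_i$ is a point mass on a function $f_i$, which learner $i$ may know from the start. Both bounds use the following *chain* of length $K$ and radius $\sigma\le1$.

Let $A=\sigma/\sqrt{K+1}$. A point of the chain is $x=(x_0,\dots,x_K)$, where $x_k\in\mathbb R^{d'}$ and $\|x_k\|\le A$. Fix unit vectors $u_1,\dots,u_M\in\mathbb R^{d'}$ with $|\langle u_p,u_{p'}\rangle|\le1/(16K)$ for $p\ne p'$. Random sign vectors show that $d'=\mathcal O(K^2\ln M)$ suffices. The *link* from $p$ to $p'$ in layer $k\in[K]$ is the constraint

$$\langle x_{k-1},u_p\rangle-\langle x_k,u_{p'}\rangle\le A/(8K).$$

A path $p_0,\dots,p_K\in[M]$ has $K+1$ *path constraints*. Constraint $0$ is $\langle x_0,u_{p_0}\rangle\ge A$, and constraint $k$ is the layer-$k$ link from $p_{k-1}$ to $p_k$. The point $(Au_{p_0},\dots,Au_{p_K})$ satisfies them. It also satisfies every layer-$k$ link whose source differs from $p_{k-1}$. We say that $x$ *decodes* to the index $p$ maximizing $\langle x_K,u_p\rangle$, with ties broken in a fixed way.

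Let $\chi(s)=s^\nu/\nu$ on $[0,1]$, continued with slope one. For a nonempty polyhedron $P$, put $h_P(x)=\chi(\operatorname{dist}(x,P))$.

*Lemma 1:* The function $h_P$ is $\nu$-smooth. Suppose each path constraint is assigned to one of the polyhedra $P_1,P_2,\dots$, each polyhedron satisfies the constraints assigned to it, and none is assigned two consecutive constraints. If a point $x$ of the chain does not decode to $p_K$, then

$$\sum_a h_{P_a}(x)\ge2^{-10}(\sigma/K)^\nu.$$

*Proof:* The function $h_P$ is convex and 1-Lipschitz, which settles the first claim for $\nu=1$. For $\nu>1$, the map $z\mapsto\|z\|^{\nu-2}z$ is $(\nu-1)$-Hölder with constant at most 2 [23]. So is its projection onto the unit ball, which is the gradient of $\chi(\|z\|)$. If $y'$ is the point of $P$ nearest to $y$, then $h_P(\cdot)\le\chi(\|\cdot-y'\|)$ with equality at $y$. This gives the inequality in Definition 1.

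Since $\|u_p+u_{p'}\|<3/2$ for $p\neq p'$, at most one $p$ has $\langle x_K,u_p\rangle>3A/4$. A wrong decoding therefore implies $\langle x_K,u_{p_K}\rangle\le3A/4$. Adding the path constraints shows that their violations sum to at least $A/8$. The normals assigned to one polyhedron are orthogonal and have norm at most $\sqrt2$. Hence

$$\sum_a\operatorname{dist}(x,P_a)^2\ge\frac12\cdot\frac{(A/8)^2}{K+1}\ge\frac{\sigma^2}{512K^2}.$$

The claim follows from $\chi(s)\ge\frac12\min\{s,1\}^\nu$ and the subadditivity of $s\mapsto s^{\nu/2}$. ∎

### A. Communication Complexity in High Dimension

*Theorem 1:* Fix any connected network and $\nu\in[1,2]$. Let $1\le R\le cT$ and $d\ge Cn^6(T/R)^{3/\nu}\ln(nBT)$. There is a region $\mathcal C$ with the following property. Every algorithm with $\bar{\mathcal R}_1(T)\le R$ for all $\nu$-smooth losses has, on some instance, communication cost

$$\Omega\Big(\|\beta\|_q\,(T/R)^{1/\nu}/\ln^{5/2}n\Big).$$

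The message length enters only through $\ln B$ in the condition on $d$. The theorem therefore also covers algorithms that exchange Hessians or other polynomial-size summaries.

We need a form of the pointer-chasing bound of [15], and include a short proof.

*Lemma 2:* Let $\pi_1,\dots,\pi_K:[M]\to[M]$ be independent uniform tables. Alice holds the odd ones and Bob the even ones. Put $p_0=1$ and $p_k=\pi_k(p_{k-1})$. Suppose they alternate at most $K$ messages, Bob first, and the transcript has at most $S$ bits. Then any guess determined by the transcript equals $p_K$ with probability at most $1/M+K\sqrt{S/M}$.

*Proof:* We may fix the coins. Let $\Pi_k$ be the first $k$ messages, and let $\pi_{-k}$ denote all tables except $\pi_k$. Let $\Delta_k$ be the expected total variation distance from uniform of $p_k$ given $(\Pi_k,\pi_{-k})$. Then $\Delta_1=0$.

Let $O$ denote all tables except $\pi_k$ and $\pi_{k+1}$. These two tables belong to different parties, so they remain independent given $(\Pi_k,O)$. Let $e(p)\in[0,1]$ be the distance from uniform of $\pi_{k+1}(p)$ given $(\Pi_k,O)$. Both $p_k$ and message $k+1$ are functions of $(\Pi_k,O,\pi_k)$. Therefore

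$$\Delta_{k+1}=\mathbb E\,e(p_k)\le\Delta_k+\frac1M\sum_p\mathbb E\,e(p)\le\Delta_k+\sqrt{S/M}.$$

The last step uses Pinsker's inequality and $\sum_pI(\pi_{k+1}(p);\Pi_k\mid O)\le S$. ∎

*Proof of Theorem 1:* Put $\epsilon=R/T$.

*1) Selecting groups of learners:* For each $i$, choose $r_i<\rho_i$ to maximize $(r+1)/\sqrt{|\mathcal N(i,r)|}$. Call the maximum $b_i$, and let $m_i=|\mathcal N(i,r_i)|$. Then $1\le b_i\le\sqrt n$ and $\beta_i\le(1+\ln n)b_i$. Split the learners into dyadic classes according to $b_i$, and let $U$ be the class with the largest sum of $b_i^q$.

Scan $U$ in order of decreasing $r_i$. Keep $i$ if its *ball* $\mathcal N(i,\lfloor r_i/2\rfloor)$ is disjoint from the balls already kept. From now on, $a$ ranges over the kept learners. The sets $\mathcal N(a,r_a)$ cover $U$, so $|U|\le\sum_am_a$. Thus $Z=\sum_am_ab_a^q$ satisfies

$$Z^{1/q}\ge c\|\beta\|_q/\ln^{5/2}n. \tag{2}$$

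The *core* of $a$ is $\mathcal N(a,\lfloor r_a/4\rfloor)$. By the choice of $r_a$, its size $n_a$ is at least $m_a/16$. At least $n/2$ learners lie outside the ball of $a$.

The *cuts* of $a$ are the edge boundaries of $\mathcal N(a,s)$ for $\lfloor r_a/4\rfloor\le s\le\lfloor r_a/2\rfloor$. There are at least $(r_a+1)/4$ of them, and they are pairwise disjoint. Since the balls are disjoint, each edge belongs to at most two cuts in total.

*2) Constructing loss functions:* Give each $a$ a chain on its own coordinates, with

$$\sigma_a^2=\frac{m_ab_a^q}{Z},\qquad K_a=\Big\lfloor\sigma_a\Big(\frac{2^{-19}m_a}{\epsilon\sigma_a^2}\Big)^{1/\nu}\Big\rfloor.$$

Every $K_a$ is at least 100 when $\epsilon$ is below a small constant. Using $r_a+1=b_a\sqrt{m_a}$ and $1/q=1/2+1/\nu$, we get

$$(r_a+1)K_a=\Theta\big(\sigma_a^2Z^{1/q}\epsilon^{-1/\nu}\big). \tag{3}$$

Let $\mathcal C$ be the product of the chains. It lies in the unit ball because $\sum_a\sigma_a^2=1$. We take $M$ to be a sufficiently large polynomial in $nBT$. Since $\sum_am_a\le16n$, we have $Z^{1/q}=\mathcal O(n^2)$. By (3), the dimension $\mathcal O(\sum_aK_a^3\ln M)$ used by the chains is at most $d$.

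For each chain, draw independent tables as in Lemma 2. Let $P_a$ be defined by the links from $p$ to $\pi_k(p)$, for all $p$ and all odd $k$. Let $P_a'$ be defined by the corresponding links for even $k$, together with constraint $0$. Set

$$f_i=\frac12\sum_{a:\ i\text{ in the core of }a}h_{P_a}+\frac12\sum_{a:\ i\text{ outside the ball of }a}\frac{n_a}{n}h_{P_a'}.$$

The coefficients sum to at most one, so $f_i$ is $\nu$-smooth. The minimum of $\bar f=\sum_if_i$ on $\mathcal C$ is zero. By Lemma 1, if $x$ decodes chain $a$ wrongly, that chain contributes to $\bar f(x)$ at least

$$\frac{n_a}{4}\,2^{-10}(\sigma_a/K_a)^\nu\ge8\epsilon\sigma_a^2. \tag{4}$$

*3) Lower bounding the regret:* Let $t$ be uniform in $[T]$. Call $a$ *cheap* if one of its cuts carries at most $K_a/100$ messages in expectation over the tables and coins. We claim that $x_t^1$ then decodes chain $a$ wrongly with probability at least $1/2$.

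Make $t$ and the tables of the other chains public. Alice simulates the inside of the cut, which needs only the odd tables. Bob simulates the outside, which needs only the even ones. They proceed by exchanges of two messages. In an exchange, each announces the next slot in which their side would send across the cut if it heard nothing further, together with the messages it would send in that slot. The earlier announcement describes the true execution, as do both in case of a tie. Each exchange therefore accounts for at least one crossing message or completes the simulation.

Truncate each announcement to $K_a/10$ network messages, and stop after $\lfloor K_a/10\rfloor+1$ exchanges. By Markov's inequality, the simulation is complete with probability at least $0.9$. One further exchange announces the decoding of $x_t^1$. This protocol has at most $K_a$ messages and $S=\mathcal O(K_a^2(B+\ln(nT))+\ln M)$ bits. Lemma 2 proves the claim for our choice of $M$.

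By (4), $\epsilon\ge\mathbb E\bar f(x_t^1)\ge4\epsilon\sum_{a\text{ cheap}}\sigma_a^2$. So the cheap chains have total weight at most $1/4$. By (3), the expected number of messages is at least

$$\frac12\sum_{a\text{ not cheap}}\frac{r_a+1}{4}\cdot\frac{K_a}{100}=\Omega\big(Z^{1/q}\epsilon^{-1/\nu}\big).$$

Inequality (2) completes the proof. ∎

*Comparison with existing works:* The stochastic lower bound of [1] reflects how often a model must be updated, and it grows like $\ln\ln T$. Theorem 1 reflects the cost of computing a good model at all. Unlike [5], [6], [9], it does not restrict how learners access their losses. For $\nu=2$ we have $K_a\le\sqrt{m_a/\epsilon}$, so the proof needs only $d\ge C(nT/R)^{3/2}\ln(nBT)$.

### B. Communication Complexity in a Given Dimension

The construction above spends separate coordinates on each group. Our second bound uses a single chain, and it applies when the network is much larger than the model.

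*Theorem 2:* Fix any connected network, $\nu\in[1,2]$ and $R\ge1$. Let $K$ be an integer with

$$1\le K\le c\min\big\{(T/R)^{1/\nu},\ (d/\ln(nBT))^{1/3}\big\}.$$

There is a region $\mathcal C$ on which every algorithm with $\bar{\mathcal R}_1(T)\le R$ for all $\nu$-smooth losses has worst-case communication cost $\Omega(nK)$.

*Proof:*

*1) Constructing loss functions:* Let $\mathcal C$ be one chain of length $K$ and radius one. For each layer, each learner holds a list of $\Lambda$ independent uniform pairs in $[M]^2$, read as links. Learner $i_0=1$ also holds a uniform $p_0\in[M]$ and constraint $0$.

For $k\in[K]$, draw an owner $i_k$ uniformly from $[n]\setminus\{i_{k-1}\}$ and a position $j_k$ uniformly from $[\Lambda]$. These indices are hidden from the learners. Let $X_k$ be the layer-$k$ list of $i_k$, and let $p_k$ be the target of its entry $j_k$. Define the law $\mathbb Q_k$ by overwriting the source of entry $j_l$ of $X_l$ with $p_{l-1}$, for every $l\le k$. The instance is drawn from $\mathbb Q_K$. The loss of each learner is $h_P$, where $P$ is defined by all of its constraints.

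Except with probability $nK\Lambda/M$, no other link of any layer $k$ has source $p_{k-1}$. In that case $\min\bar f=0$, and by Lemma 1 a wrong decoding costs at least $2^{-10}K^{-\nu}$.

Suppose the expected number of messages is at most $Q/10$, where $Q=(n-1)K/16$. Make every learner stop sending after $\lceil Q\rceil$ messages. With probability at least $0.9$, at most $Q$ messages are sent and this changes nothing. Draw a uniform time $t$. In the estimates below, $t$ and the coins are fixed.

*2) Bounding what an owner reveals:* Order the messages by slot, breaking ties in a fixed way. Stage $k$ begins after stage $k-1$ and ends with the next message addressed to $i_k$. A stage may never end.

Let $O_k$ consist of the hidden indices and all inputs except $X_k$. Consider learner $i_k$ when it receives the messages of stages $1,\dots,k-1$ addressed to it, and nothing else. Let $V_k$ list all messages it would send, together with the decoding of its model at time $t$. Then $V_k$ has at most $S=\mathcal O(nK(B+\ln(nT))+\ln M)$ bits, and $(V_k,O_k)$ determines the execution through stage $k$.

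Let $\Delta_k$ be the total variation distance between two laws of $(V_k,O_k,p_k)$. The first is its law under $\mathbb Q_k$. In the second, $(V_k,O_k)$ is drawn from $\mathbb Q_{k-1}$ and $p_k$ is independent and uniform. With $\Delta_0=0$, we claim that

$$\Delta_k\le\Delta_{k-1}+\sqrt{S/\Lambda}. \tag{5}$$

Let $\gamma$ be the conditional law of entry $j_k$ of $X_k$, given $(V_k,O_k)$, under $\mathbb Q_{k-1}$. The law $\mathbb Q_k$ is obtained by conditioning the source of this entry to equal $p_{k-1}$. Given $O_k$, that event has probability $1/M$. Hence

$$\Delta_k=\mathbb E_{\mathbb Q_{k-1}}e(p_{k-1}),\qquad e(s)=\sum_p\big(1/M-M\gamma(s,p)\big)_+\in[0,1].$$

Given $(V_k,O_k)$, the list $X_k$ is uniform among the lists that make $i_k$ produce $V_k$ from the messages it received. So $\gamma$ is determined by the indices, the input of $i_k$, and the messages of stages $1,\dots,k-1$. Because $i_k\ne i_{k-1}$, these are functions of $(V_{k-1},O_{k-1})$. For $k=1$ they are independent of $p_0$.

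We may therefore replace $p_{k-1}$ by an independent uniform index at a cost of $\Delta_{k-1}$. The average of $e(s)$ over $s$ is the distance of $\gamma$ from the uniform law on $[M]^2$. Under $\mathbb Q_{k-1}$, the position $j_k$ is independent of the inputs and of $V_k$. As in Lemma 2, this distance has expectation at most $\sqrt{S/\Lambda}$, which proves (5).

*3) Lower bounding the regret:* Choose $\Lambda\ge10^4K^4S$ and $M\ge100nK\Lambda$, both polynomial in $nBT$. Then $\sum_k\Delta_k\le0.01$, and the chain fits in dimension $d$.

Call a stage *short* if it ends within $(n-1)/8$ messages. Under $\mathbb Q_{k-1}$, the owner $i_k$ is uniform over $n-1$ learners given the execution and the earlier owners. So stage $k$ is short with probability at most $1/8$. This event is determined by $(V_l,O_l)$ for every $l\ge k$. Its probability under $\mathbb Q_K$ is thus at most $0.135$.

If all stages end within $Q$ messages, at least half of them are short. This has probability at most $0.27$. If stage $K$ does not end, the decoding of $x_t^1$ is a function of $(V_K,O_K)$. Such a function equals $p_K$ with probability at most $1/M+\Delta_K\le0.02$.

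Adding the exceptional probabilities, $x_t^1$ has excess loss at least $2^{-10}K^{-\nu}$ with probability at least $0.6$. For small $c$, this contradicts $\bar{\mathcal R}_1(T)\le R$. ∎

*Comparison with existing works:* Take $R=\Theta(\sqrt{nT})$ and $T\ge nd^{4/3}$. Theorem 2 then gives $\tilde\Omega(nd^{1/3})$. So a polynomial factor in $d$, as in the $\tilde{\mathcal O}(nd)$ bound of [1], is unavoidable even on a clique.

## V. Communication-Efficient DOCO Algorithm

### A. Algorithm Design

We first give a batch solver, *nested sampling* (NS). It minimizes $F=\sum_ig_i$ over $\mathcal C$. Each $g_i$ is convex on $\mathbb R^d$ with an $L_i$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. Write $L(U)=\sum_{i\in U}L_i$ and $L=L([n])$. The iterates are kept by a root $o$ that minimizes $\rho_o$.

A run has $2^J$ steps. For $0\le j\le J$, *level* $j$ divides them into $2^j$ equal consecutive blocks. Set

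$$\lambda_j=\frac{2^j}{4(J+1)},\qquad W=1+\sum_{j=0}^J\lambda_j,\qquad\theta_j=\frac{16}{\mu\lambda_j^2},\qquad p_{ij}=1-e^{-\theta_jL_i},$$

where $J$ is the least positive integer with $\lambda_J^2\ge2L/\mu$.

**Algorithm 1: Nested Sampling (NS).**

**Input:** $x_0\in\mathcal C$. The root obtains $G^0=\nabla F(x_0)$ by a broadcast and a convergecast.

**For** $s=1,\dots,2^J$:

1. *Averages.* For each $j$, let $\bar x^j$ and $\bar z^j$ be the averages of the iterates $x$ and $z$ over the previous level-$j$ block. In the first block, both equal $x_0$. Put
$$y_s=\Big(x_{s-1}+\sum_j\lambda_j\bar z^j\Big)\Big/W,\qquad a^j=\bar z^j\ \ (j<J),\qquad a^J=y_s.$$
2. *Communication.* For each level $j\ge1$ whose block starts at step $s$:
   - Give each learner $i$ a fresh exponential clock of rate $L_i$. Let $U$ be the set of learners whose clocks are at most $\theta_j$.
   - Join each $i\in U$ by a shortest path to the nearest learner that is the root or has a smaller clock. Take a spanning tree of the union of these paths.
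   - On this tree, broadcast $a^j$ and $a^{j-1}$, and convergecast
$$G^j=\sum_{i\in U}p_{ij}^{-1}\big(\nabla g_i(a^j)-\nabla g_i(a^{j-1})\big).$$
3. *Update.* With $G_s=\sum_{j=0}^JG^j$, the root sets
$$x_s=\arg\min_{x\in\mathcal C}\Big\{\langle G_s,x\rangle+\frac\mu2\sum_j\lambda_j\|x-\bar x^j\|^2\Big\},\qquad z_s=y_s+\frac{x_s-x_{s-1}}{W}.$$

**Output:** the average of $z_1,\dots,z_{2^J}$.

The clocks come from the shared coins and do not depend on the data. The whole schedule can therefore be drawn before learning starts.

To handle $\nu<2$, each learner smooths its own losses. Given a $\nu$-smooth $f$ and $0<\delta\le1$, let $f^\delta$ be the convex envelope of

$$x\mapsto\inf_{y,\ g\in\partial f(y)}\big\{f(y)+\langle g,x-y\rangle+4\delta^{1-2/\nu}\|x-y\|^2+\delta\big\},$$

a construction in the style of [24]. The inequality $2s^\nu\le4\delta^{1-2/\nu}s^2+\delta$ gives $f\le f^\delta\le f+\delta$. Being convex, $f^\delta$ is therefore 1-Lipschitz. Its conjugate is a supremum of strongly convex quadratics with a common modulus, so $\nabla f^\delta$ is $8\delta^{1-2/\nu}$-Lipschitz.

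We let remote learners smooth more, so that they need to be contacted less often.

**Algorithm 2: NS-DOCO.**

**Input:** a regret target $R$ with $\sqrt{nT}\le R\le T$.

**At each time** $t_k=2^kn\le T$, for $k=0,1,\dots$:

1. Set $\epsilon_k=\max\{\sqrt{n/t_k},\,R/T\}$ and $\delta_i=\epsilon_k\beta_i^q/\|\beta\|_q^q$.
2. Learner $i$ forms
$$g_i(x)=\frac1{t_k}\sum_{t\le t_k}f^{\delta_i}(x;\xi_t^i)+\frac{\epsilon_k}{2n}\|x\|^2.$$
3. With $\mu=\epsilon_k$ and $L_i=9\delta_i^{1-2/\nu}$, run NS $\lceil C\ln(nT)\rceil$ times, each run starting from the previous output. Broadcast the result as model $k$.

Each learner uses the model of largest index that it has received. Before model $0$ arrives, it uses any point of $\mathcal C$.

### B. Theoretical Guarantees

*Theorem 3:* On every connected network, in every dimension, and for all $\nu$-smooth losses, NS-DOCO has

$$\bar{\mathcal R}_i(T)=\mathcal O(R)+\tilde{\mathcal O}(n^{13/4})\quad\text{for all }i.$$

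Its communication cost is $\mathcal O\big(\|\beta\|_q(T/R)^{1/\nu}\ln^4(nT)\big)$, and each message has $\mathcal O(d\ln(ndT))$ bits.

Theorems 1 and 3 together give (1). The case $R=\Theta(\sqrt{nT})$ is the following.

*Corollary 1:* Let $T\ge n^C$ and $d\ge T^C$, and let $Cd\ln(ndT)\le B\le\operatorname{poly}(d)$. On every connected network, the communication complexity of attaining regret $\mathcal O(\sqrt{nT})$ with $\nu$-smooth losses is $\tilde\Theta\big(\|\beta\|_q(T/n)^{1/(2\nu)}\big)$. The hidden factors are polylogarithmic in $n$ and $T$ only.

The proof of Theorem 3 uses three lemmas. The first shows that the errors of the levels add, so that many levels cost only a logarithmic factor. Let $x^*$ minimize $F$ on $\mathcal C$, and put $F^*=F(x^*)$.

*Lemma 3:* The output $\hat z$ of NS satisfies $\mathbb EF(\hat z)-F^*\le\frac12(F(x_0)-F^*)$.

*Proof:* Fix a step $s$. Put $D_i(z)=g_i(z)-g_i(y_s)-\langle\nabla g_i(y_s),z-y_s\rangle$ and $D=\sum_iD_i$. We have $Wz_s=x_s+\sum_j\lambda_j\bar z^j$, so all iterates lie in $\mathcal C$. Smoothness and convexity give

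$$WF(z_s)\le F^*+\langle\nabla F(y_s),x_s-x^*\rangle+\sum_j\lambda_j\big[F(\bar z^j)-D(\bar z^j)\big]+\frac{L}{2W}\|x_s-x_{s-1}\|^2. \tag{6}$$

Since $\bar x^J=x_{s-1}$, the choice of $J$ bounds the last term by $\frac{\mu\lambda_J}{4}\|x_s-\bar x^J\|^2$. The optimality of $x_s$ gives

$$\langle G_s,x_s-x^*\rangle\le\frac\mu2\sum_j\lambda_j\big[\|\bar x^j-x^*\|^2-\|x_s-x^*\|^2-\|x_s-\bar x^j\|^2\big]. \tag{7}$$

For $j\ge1$, let $\zeta^j=G^j-\nabla F(a^j)+\nabla F(a^{j-1})$. Then $G_s=\nabla F(y_s)+\sum_{j\ge1}\zeta^j$. The points $a^j$, $a^{j-1}$ and $\bar x^j$ are constant during the current level-$j$ block, and are determined before its clocks are drawn. Thus $\mathbb E\langle\zeta^j,\bar x^j-x^*\rangle=0$, and

$$-\mathbb E\langle\zeta^j,x_s-x^*\rangle\le\frac{\mu\lambda_j}{4}\mathbb E\|x_s-\bar x^j\|^2+\frac{\mathbb E\|\zeta^j\|^2}{\mu\lambda_j}. \tag{8}$$

Learners are sampled independently, and $(1-p_{ij})/p_{ij}\le1/(\theta_jL_i)$. Also $\|\nabla g_i(z)-\nabla g_i(y_s)\|^2\le2L_iD_i(z)$ for every $z$. Hence

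$$\mathbb E\|\zeta^j\|^2\le\sum_i\frac{\mathbb E\|\nabla g_i(a^j)-\nabla g_i(a^{j-1})\|^2}{\theta_jL_i}\le\frac4{\theta_j}\mathbb E\big[D(a^j)+D(a^{j-1})\big].$$

The last term of (8) is therefore at most $\frac{\lambda_j}{4}\mathbb E[D(a^j)+D(a^{j-1})]$. Since $D(a^J)=0$ and $\lambda_{j+1}=2\lambda_j$, these terms sum to at most $\frac34\sum_j\lambda_j\mathbb ED(\bar z^j)$.

Let $V(x,z)=F(z)-F^*+\frac\mu2\|x-x^*\|^2$. Combining (6)–(8) yields

$$\mathbb EF(z_s)-F^*\le\sum_j\lambda_j\,\mathbb E\big[V(\bar x^j,\bar z^j)-V(x_s,z_s)\big]. \tag{9}$$

Now average over $s$. The function $V$ is convex and nonnegative on $\mathcal C^2$. By Jensen's inequality, the level-$j$ terms telescope over its blocks and contribute at most $\lambda_j2^{-j}V(x_0,x_0)$. The total is at most $\frac14V(x_0,x_0)\le\frac12(F(x_0)-F^*)$. ∎

*Lemma 4:* The expected number of messages in one run of NS is

$$\mathcal O\bigg(n+\frac{J+1}{\sqrt\mu}\sum_i\sum_{r<\rho_i}\frac{L_i}{\sqrt{L(\mathcal N(i,r))}}\bigg).$$

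*Proof:* The sets $\mathcal N(i,\rho_i)$ and $\mathcal N(o,\rho_o)$ each contain more than half of the learners, so they meet. The path from a sampled learner $i$ thus has length $\ell_i\le2\rho_i$. Consequently $\ell_i\le2\sum_{r<\rho_i}\mathbf 1[\ell_i>r]$.

If $i$ is sampled and $\ell_i>r$, then its clock is at most $\theta_j$ and is the smallest in $\mathcal N(i,r)$. With $H=L(\mathcal N(i,r))$, this event has probability $(L_i/H)(1-e^{-\theta_jH})$. Level $j$ has $2^j$ blocks, and each tree edge carries three messages per block. Finally,

$$\sum_j2^j\min\{1,\theta_jH\}\le64(J+1)\sqrt{H/\mu},$$

because $\sum_j\min\{2^j,b^22^{-j}\}\le4b$ for every $b>0$. ∎

The last lemma handles unequal smoothing. A learner may be surrounded by more remote learners, which are sampled less often. We charge its longer paths to them.

*Lemma 5:* Let $l_i=\beta_i^{2q-2}$ and $l(U)=\sum_{i\in U}l_i$. Then

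$$\sum_i\sum_{r<\rho_i}\frac{l_i}{\sqrt{l(\mathcal N(i,r))}}\le4(1+\ln n)\|\beta\|_q^q.$$

*Proof:* Put $w_i=\beta_i^q=\beta_i\sqrt{l_i}$, so that $l_i=w_i^{-\kappa}$ with $\kappa=(2-2q)/q\ge0$. Fix $i$ and $r<\rho_i$. Let $U=\mathcal N(i,\lfloor r/2\rfloor)$, let $\bar w$ be the average of $w$ on $U$, and put $H=l(\mathcal N(i,r))$ and $Y=|U|l_i/H$. Definition 2 gives $r+1\le2\beta_i\sqrt{|U|}$, and hence

$$(r+1)l_i/\sqrt H\le2w_i\sqrt Y.$$

If $Y\le1$, this is at most $2w_i$. If $Y>1$, then Jensen's inequality gives $l_i>l(U)/|U|\ge\bar w^{-\kappa}$. This forces $w_i<\bar w$, so the right side is at most $2\bar wY$. In both cases,

$$\frac{(r+1)l_i}{\sqrt H}\le2w_i+\frac{2l_i}{H}\sum_{h\in U}w_h.$$

Sum over all $i$ with $\rho_i>r$. If $h\in\mathcal N(i,\lfloor r/2\rfloor)$, then $\mathcal N(h,\lfloor r/2\rfloor)\subseteq\mathcal N(i,r)$. So each $w_h$ receives total coefficient at most 2 from the last term, and the sum is at most $4\|\beta\|_q^q$. Divide by $r+1$ and sum over $r$. ∎

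*Proof of Theorem 3:* Fix an epoch $k$, write $\epsilon=\epsilon_k\le1$, and let $Z=\|\beta\|_q^q$. Since $\delta_i\le1$, the stated $L_i$ and $\mu$ are valid.

*1) Communication cost:* We have $L_i=9(\epsilon/Z)^{1-2/\nu}l_i$ and $J=\mathcal O(\ln(nT))$. By Lemmas 4 and 5, one run costs

$$\mathcal O\big(n+J\ln n\cdot\epsilon^{-1/\nu}Z^{1/2+1/\nu}\big)=\mathcal O\big(\|\beta\|_q\,\epsilon^{-1/\nu}\ln^2(nT)\big).$$

There are $\mathcal O(\ln^2(nT))$ runs in all, and $\epsilon\ge R/T$ in each.

*2) Risk of a model:* We use the stability argument of [25]. Replacing one sample changes $F$ by a $(2/t_k)$-Lipschitz function, so it moves $x^*$ by at most $2/(\epsilon t_k)$. Exchange each of the $nt_k$ samples with an independent copy. This shows that, in expectation, the smoothed population loss at $x^*$ exceeds the smoothed empirical loss by at most $2n/(\epsilon t_k)\le2\epsilon$.

Regularization adds at most $\epsilon/2$, and smoothing adds at most $\sum_i\delta_i=\epsilon$. By Lemma 3 and strong convexity, model $k$ is within expected distance $\epsilon/n$ of $x^*$. Since $\bar f$ is $n$-Lipschitz, the expected excess loss of model $k$ is $\mathcal O(\epsilon_k)$.

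*3) Regret:* Each step of NS takes $\mathcal O(n)$ slots. Since $\delta_i\ge\epsilon/(2n^{3/2})$, a run has $\tilde{\mathcal O}(\sqrt{L/\epsilon})=\tilde{\mathcal O}(n^{5/4}/\epsilon)$ steps. We may thus schedule the delivery of model $k$ at a fixed time $t_k+\tilde{\mathcal O}(n^{9/4}/\epsilon_k)$.

As $\epsilon_0=1$, the regret before model $0$ arrives is $\tilde{\mathcal O}(n^{13/4})$. Model $k$ is used for at most $t_{k+1}+\tilde{\mathcal O}(n^{9/4}/\epsilon_{k+1})$ slots. Using $\epsilon_k\le\sqrt2\epsilon_{k+1}$, the remaining regret is

$$\sum_k\mathcal O(\epsilon_kt_{k+1})+\tilde{\mathcal O}(n^{9/4})=\mathcal O(\sqrt{nT}+R)+\tilde{\mathcal O}(n^{9/4}).$$

*4) Message length:* All transmitted numbers, the weights $1/p_{ij}$, and the constants $L_i$ are polynomially bounded in $nT$. Rounding each coordinate to $\mathcal O(\ln(ndT))$ bits therefore changes $G_s$ by at most $\eta$ in norm, for any prescribed inverse polynomial $\eta$. This adds $2\eta$ to (9), and at most $4\eta$ to the error after all runs. Learners project the rounded final model onto $\mathcal C$. For small $\eta$, the bounds above are unchanged. ∎

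*Comparison with existing works:* Since $\beta_i\le2\sqrt n$, our cost for smooth losses never exceeds that of DB2O$_a$ by more than logarithmic factors. On a star it recovers the known rate of accelerated variance reduction [7], [8]. There are three differences from [1] in the other direction. We assume Lipschitz losses, where [1] needs only bounded gradient variance. Our schedule is random. Our lower-order regret term, which the proof bounds by $\tilde{\mathcal O}(n^{5/2})$ when $\nu=2$, is larger than their $\tilde{\mathcal O}(n^2)$.

## VI. Algorithm Analysis on Typical Networks

Table II evaluates Corollary 1. The spider consists of $\sqrt n$ paths of length $\sqrt n$ joined at one end.

**TABLE II.** Optimal communication cost in high dimension. The last two columns omit polylogarithmic factors.

| Network | Typical $\beta_i$ | Smooth losses | Lipschitz losses |
|---|---|---|---|
| Cycle | $\Theta(\sqrt n)$ | $n^{5/4}T^{1/4}$ | $n^{3/2}T^{1/2}$ |
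| Spider | $\Theta(n^{1/4})$ | $nT^{1/4}$ | $n^{5/4}T^{1/2}$ |
| Square grid | $\Theta(\ln n)$ | $n^{3/4}T^{1/4}$ | $nT^{1/2}$ |
| Clique, star, expander | $\Theta(1)$ | $n^{3/4}T^{1/4}$ | $nT^{1/2}$ |

*Cycles:* DB2O$_a$ is optimal here, up to logarithmic factors, among all dimension-free algorithms with polynomial-size messages.

*Grids:* Neighborhoods have size $\Theta(r^2)$, so remoteness is a harmonic sum. A square grid is therefore as cheap as a clique up to logarithmic factors, although its diameter is of order $\sqrt n$. The nested levels matter here. Mini-batch Katyusha [7] with its best batch size, $\sqrt n$, uses a tree of about $n^{3/4}$ edges per step. Its guarantee then amounts to $\tilde{\mathcal O}(nT^{1/4})$ messages, a factor of $n^{1/4}$ above the optimum.

*Irregular networks:* The spider and the grid have diameters of the same order, yet their costs differ polynomially. The bottleneck can also depend on the loss. For a clique with an attached path of $\ell\le n/2$ learners,

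$$\|\beta\|_1=\Theta(n+\ell^{3/2}),\qquad\|\beta\|_{2/3}=\Theta(n^{3/2}+\ell^2).$$

When $n^{2/3}\ll\ell\ll n^{3/4}$, the path dominates the cost for smooth losses, while the clique dominates it for Lipschitz losses.

## VII. Conclusion

We have determined, up to polylogarithmic factors, the trade-off between regret and messages in high-dimensional stochastic DOCO. The result covers every connected network and every degree of Hölder smoothness. The network enters through the single quantity $\|\beta\|_q$, and a random schedule fixed in advance is as good as any adaptive protocol. For a given dimension and arbitrarily long horizons, we proved that $\tilde\Omega(d^{1/3})$ messages per learner are necessary. We have not determined the exact power of $d$ in that regime.
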